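# Sequent Length and Decidability for the Non-Prenex Bernays–Schönfinkel Class of Intuitionistic Fuzzy Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many components must the sequents have in a proof in Lyon's cut-free linear nested calculus $\mathsf{LNIF}$ for intuitionistic fuzzy logic? We answer this for function-free sentences in which no strong quantifier lies in the scope of a weak one, the non-prenex form of the Bernays–Schönfinkel class. For valid sentences with at most $n$ subformula occurrences, the worst case is a tower of twos of height $\Theta(n^2)$. The proof of the upper bound also shows that validity in this class is decidable, although the class lacks the finite model property and is undecidable in intuitionistic logic. The problem is coNEXPTIME-complete, even when weak quantifiers are nested at most three deep.

**Keywords:** Bernays–Schönfinkel class · Decidability · Gödel logic · Linear nested sequents · Proof complexity · Ramsey's theorem

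## 1 Introduction

Intuitionistic fuzzy logic ($\mathsf{IF}$), due to Takeuti and Titani [18], is the first-order Gödel logic of the interval $[0,1]$. It is also the logic of linear relational frames with constant domains. Baaz and Zach [3] gave it a cut-free hypersequent calculus. Extending a propositional system of Kuznets and Lellmann [10], Lyon [11] introduced the calculus $\mathsf{LNIF}$ and proposed it as a basis for proof search. A sequent of $\mathsf{LNIF}$ is a finite list of ordinary sequents, called *components*.

The number of components is a natural resource in this calculus. Read bottom-up, no rule deletes or merges components, while the rules $(\supset_{r2})$ and $(\forall_{r2})$ insert new components between old ones. A branch of a proof therefore builds an ever finer linear order. We ask how long this order must become before a valid sentence is proved.

We study the question for the sentences on which classical proof search needs no bound. Call a quantifier occurrence *strong* if it is introduced by an eigenvariable rule, and *weak* otherwise. A function-free sentence is a *BS sentence* if no strong quantifier lies in the scope of a weak one. Classically, such a sentence has a $\forall^*\exists^*$ prenex form, and one eigenvariable per strong quantifier suffices. This fails in $\mathsf{IF}$. The double negation shift
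$$\forall x\,\neg\neg p(x)\supset\neg\neg\forall x\,p(x)$$
is an invalid BS sentence, and each of its countermodels has infinitely many worlds and infinitely many elements. In proof search, every new parameter calls for a new component, and that component calls for a new parameter.

We show that this process can nevertheless be cut off, and we determine where. Put $\exp_0(m)=m$ and $\exp_{h+1}(m)=2^{\exp_h(m)}$. The *size* of a sentence is its number of subformula occurrences. Its *weak (strong) depth* is the maximal nesting of its weak (strong) quantifiers.

▶ *Upper bound.* A valid BS sentence of size $n$, weak depth $k$ and strong depth $d$ has a proof whose sequents have at most $\exp_{2d(k+1)+4}(n^{O(1)})$ components (Thm. 3).

▶ *Lower bound.* Whenever $kd\ge5$, some valid BS sentence of size $O(k+d)$, weak depth $3k$ and strong depth $d$ requires more than $\exp_{\lfloor(kd-5)/3\rfloor}(1)$ components (Thm. 6). The worst-case height of the tower is thus quadratic in the size.

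▶ *Decidability.* Validity of BS sentences in $\mathsf{IF}$ is coNEXPTIME-complete, even for weak depth at most three. It is coNP-complete when both depths are bounded (Thms. 4 and 5).

The closest earlier result is due to Baaz, Gamsakhurdia and Lolic [2], who decide the *prenex* Bernays–Schönfinkel class in all Gödel logics. There the strong quantifiers can be replaced by constants, so finite domains suffice. The example above shows that this method does not extend to BS sentences. Caicedo et al. [5] obtain decidability without the finite model property for the one-variable fragment, whereas BS sentences may have any number of variables. The decidable ordered fragments of Elad and Shoham [8] exclude the cyclic dependence between worlds and elements just described.

In the language $\{\forall,\supset\}$, the BS sentences form the level $\Pi_2$ of the Mints hierarchy. Schubert, Urzyczyn and Zdanowski [16] proved that intuitionistic logic is undecidable already at $\Delta_2\subseteq\Pi_2$. The non-elementary bounds on cut-free proofs of Statman [17] and Orevkov [13] use function symbols or strong quantifiers below weak ones. Our lower bound holds inside a class of elementary complexity. To our knowledge, neither the decidability of this class in $\mathsf{IF}$ nor the length of sequents in first-order $\mathsf{LNIF}$ proofs has been determined before.

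The upper bound combines saturation, as used for Gödel–Dummett logics in [12], with indiscernibles in the manner of Ramsey [15] and of Ehrenfeucht and Mostowski [7]. What we make indiscernible are the *rounds of proof search*. The lower bound uses the colourings of type-graphs found by Avart, Kay, Reiher and Rödl [1].

The paper is organized as follows. Sect. 2 recalls the semantics and the calculus. Sect. 3 proves the upper bound and decidability, and Sect. 4 proves the lower bounds. Sect. 5 concludes. One combinatorial proof is deferred to App. A.

## 2 Logical Preliminaries

Formulae are built from atoms $p(x_1,\dots,x_m)$ and $\bot$ with $\land,\lor,\supset,\forall,\exists$. There are no function symbols and no equality. We abbreviate $A\supset\bot$ by $\neg A$ and $(A\supset B)\land(B\supset A)$ by $A\leftrightarrow B$. In sequents, *parameters* take the place of free variables. A *sentence* has neither free variables nor parameters. Its bound variables are tacitly renamed apart.

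A *model* consists of a linearly ordered set of worlds, a non-empty domain common to all worlds, and a persistent valuation of the atoms. Forcing $w\Vdash A$ is defined by the usual intuitionistic clauses and is persistent. A sentence is *valid* if it is forced at every world of every model. The frames of [11] are connected partial orders. They give the same notion of validity, since the worlds above any given world are linearly ordered.

By linearity, $\neg A$ and $\neg\neg A$ are each forced everywhere or nowhere. The former is forced iff $A$ is forced nowhere, and the latter iff $A$ is forced somewhere. In particular, formulae built from doubly negated atoms are evaluated classically.

A *linear nested sequent* has the form $\Gamma_1\vdash\Delta_1\;/\!/\cdots/\!/\;\Gamma_m\vdash\Delta_m$, where the $\Gamma_i$ and $\Delta_i$ are multisets of formulae. It is *initial* if $\bot$ occurs in some $\Gamma_i$, or if an atom occurs in both $\Gamma_i$ and $\Delta_j$ for some $i\le j$. The rules are given in Fig. 1.

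| Rule | Conclusion | Premise(s) |
|---|---|---|
| $(\land_l)$ | $\Gamma,A\land B\vdash\Delta$ | $\Gamma,A,B\vdash\Delta$ |
| $(\land_r)$ | $\Gamma\vdash\Delta,A\land B$ | $\Gamma\vdash\Delta,A$ and $\Gamma\vdash\Delta,B$ |
| $(\lor_l)$ | $\Gamma,A\lor B\vdash\Delta$ | $\Gamma,A\vdash\Delta$ and $\Gamma,B\vdash\Delta$ |
| $(\lor_r)$ | $\Gamma\vdash\Delta,A\lor B$ | $\Gamma\vdash\Delta,A,B$ |
| $(\supset_l)$ | $\Gamma,A\supset B\vdash\Delta$ | $\Gamma,B\vdash\Delta$ and $\Gamma,A\supset B\vdash\Delta,A$ |
| $(\forall_l)$ | $\Gamma,\forall xA\vdash\Delta$ | $\Gamma,\forall xA,A[a/x]\vdash\Delta$ |
| $(\exists_r)$ | $\Gamma\vdash\Delta,\exists xA$ | $\Gamma\vdash\Delta,\exists xA,A[a/x]$ |
| $(\exists_l)^\dagger$ | $\Gamma,\exists xA\vdash\Delta$ | $\Gamma,A[a/x]\vdash\Delta$ |
| $(lift)$ | $\Gamma,A\vdash\Delta\;/\!/\;\mathcal H\;/\!/\;\Gamma'\vdash\Delta'$ | $\Gamma,A\vdash\Delta\;/\!/\;\mathcal H\;/\!/\;\Gamma',A\vdash\Delta'$ |
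| $(\supset_{r1})$ | $\Gamma\vdash\Delta,A\supset B$ | $\Gamma\vdash\Delta\;/\!/\;A\vdash B$ |
| $(\forall_{r1})^\dagger$ | $\Gamma\vdash\Delta,\forall xA$ | $\Gamma\vdash\Delta\;/\!/\;{}\vdash A[a/x]$ |
| $(\supset_{r2})$ | $\Gamma\vdash\Delta,A\supset B\;/\!/\;\Gamma'\vdash\Delta'$ | $\Gamma\vdash\Delta\;/\!/\;A\vdash B\;/\!/\;\Gamma'\vdash\Delta'$ and $\Gamma\vdash\Delta\;/\!/\;\Gamma'\vdash\Delta',A\supset B$ |
| $(\forall_{r2})^\dagger$ | $\Gamma\vdash\Delta,\forall xA\;/\!/\;\Gamma'\vdash\Delta'$ | $\Gamma\vdash\Delta\;/\!/\;{}\vdash A[a/x]\;/\!/\;\Gamma'\vdash\Delta'$ and $\Gamma\vdash\Delta\;/\!/\;\Gamma'\vdash\Delta',\forall xA$ |

**Fig. 1.** The calculus $\mathsf{LNIF}$ [11]. Unchanged components may precede those shown. They may also follow them, except in $(\supset_{r1})$ and $(\forall_{r1})$. The list $\mathcal H$ may be empty. The mark $\dagger$ means that $a$ does not occur in the conclusion.

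**Definition 1 (BS Sentence).** A subformula occurrence is *positive* if it lies in the left argument of an even number of implications, and *negative* otherwise. Positive $\forall$ and negative $\exists$ are *strong*. The other quantifier occurrences are *weak*. A *BS sentence* is a sentence in which no strong quantifier lies in the scope of a weak one.

In a derivation of $\vdash F$, antecedents contain only substitution instances of negative subformulae of $F$, and succedents only those of positive subformulae.

**Definition 2 (Length).** For a provable sentence $F$, let $\mathrm{len}(F)$ be the least $L$ such that $\vdash F$ has an $\mathsf{LNIF}$ proof in which every sequent has at most $L$ components.

**Theorem 1 (Soundness [11, Thm. 2]).** *If $\vdash F$ is provable in $\mathsf{LNIF}$, then $F$ is valid.*

We use Ramsey's theorem [15] in its infinite form, and in the following weakening of the bound of Erdős and Rado [9].

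**Theorem 2.** *Let $m\ge r\ge2$, $c\ge2$ and $R\ge\exp_{r-1}((rmc)^2)$. For every colouring of the $r$-element subsets of $\{1,\dots,R\}$ with $c$ colours, there is an $m$-element set whose $r$-element subsets all have the same colour.*

## 3 Decidability and the Upper Bound

Throughout this section, $F$ is a BS sentence of size $n\ge2$, weak depth $k$ and strong depth $d$. We put
$$q=d(k+1)+1.$$
We first introduce finite descriptions of infinite countermodels. We then extract such a description from any sufficiently long branch of proof search.

**Definition 3 (Names).** Let $I$ be a set of positive integers, called *stamps*. We define the following objects over $I$. Nested quantifiers are always listed from the outside in.

- An *element name* is either the symbol $*$ or a tuple $(Q;t_1,\dots,t_j)$. Here $Q$ is a strong quantifier occurrence in the scope of exactly $j-1$ others, and $t_1<\dots<t_j$ are stamps.
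- An *instance* is a triple $(B;\vec t;\vec b)$. Here $B$ is a subformula occurrence in the scope of strong quantifiers $Q_1,\dots,Q_j$ and of $l$ weak quantifiers, $\vec t$ is an increasing $j$-tuple of stamps, and $\vec b$ is an $l$-tuple of element names. The instance *stands for* the formula obtained from $B$ by substituting $(Q_i;t_1,\dots,t_i)$ for the variable of $Q_i$, and $b_i$ for the variable of the $i$-th weak quantifier.
- A *world name* is either the symbol $\rho$ or a pair $(C,t)$. Here $C$ is an instance of a positive implication, and $t$ exceeds all stamps of $C$.
- A *fact* is an expression $w\le v$ or $w:C$, where $w,v$ are world names and $C$ is an instance.

Every name and every instance contains at most $q$ stamps, so every fact contains at most $2q$.

An instance $C=(B;\vec t;\vec b)$ inherits its polarity and main symbol from $B$. If $B$ is $B_1\circ B_2$ for a connective $\circ$, the *parts* of $C$ are $(B_1;\vec t;\vec b)$ and $(B_2;\vec t;\vec b)$. If $B$ is a weak quantification with body $B'$, we put $C\langle b\rangle=(B';\vec t;\vec b\,b)$ for each element name $b$. If $B$ is a strong quantification with body $B'$, then $\vec b$ is empty, because $F$ is a BS sentence. We then put $C\langle t\rangle=(B';\vec t\,t;\emptyset)$ for each stamp $t$ above $\vec t$.

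We read $w:C$ as "$C$ is *marked* at $w$". The intended meaning is that $C$ is true at $w$ if $C$ is negative, and false at $w$ if $C$ is positive.

**Definition 4 (Blueprint).** A *blueprint over $I$* is an assignment of truth values to the facts over $I$ that satisfies the following conditions.

1. The relation $\le$ is a total preorder, and $F$ is marked at $\rho$.
2. Suppose $w\le v$. A negative instance marked at $w$ is marked at $v$, and a positive instance marked at $v$ is marked at $w$.
3. No negative instance of $\bot$ is marked anywhere. A negative and a positive instance that stand for the same atom are never marked at the same world name.
4. Suppose $C$ is marked at $w$.
   - (a) If $C$ is a negative conjunction or a positive disjunction, both parts are marked at $w$.
   - (b) If $C$ is a positive conjunction, a negative disjunction or a negative implication, at least one part is marked at $w$.
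   - (c) If $C$ is weakly quantified, every $C\langle b\rangle$ is marked at $w$.
   - (d) If $C$ is strongly quantified, $C\langle t\rangle$ is marked at $w$ for every $t\in I$ above the stamps of $C$ and $w$.
   - (e) If $C$ is a positive implication, then for every $t\in I$ above the stamps of $C$ and $w$, we have $w\le(C,t)$ and both parts are marked at $(C,t)$.
5. The truth value of a fact is unchanged when its stamps are moved within $I$ by a strictly increasing map.

A *finite blueprint* is a blueprint over $\{1,\dots,3q\}$.

**Lemma 1.** *The number of facts over $\{1,\dots,3q\}$ is at most $2^{n^{O(1)}}$. For fixed $k$ and $d$ it is polynomial in $n$.*

*Proof.* Put $e=1+n(3q)^d$. There are at most $e$ element names, at most $e^{k+1}$ instances, and at most $1+3qe^{k+1}$ world names. Hence there are at most $2(1+3qe^{k+1})^2$ facts. Both claims follow, since $k,d\le n$. ∎

**Lemma 2.** *If $F$ has a finite blueprint, then $F$ is invalid.*

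*Proof.* Give each fact over the positive integers the truth value of the fact obtained by compressing its stamps to an initial segment. Each single case of conditions 1–4 involves at most $3q$ stamps. It can therefore be moved into $\{1,\dots,3q\}$ by a strictly increasing map, and by condition 5 this changes no truth value. We thus obtain a blueprint over all positive integers.

Define a model as follows. Its worlds are the world names modulo the equivalence induced by $\le$, and its domain is the set of element names. An atom is true at $w$ iff some negative instance standing for it is marked at $w$. By condition 2, this valuation is well defined and persistent.

We show by induction on $C$ that if $C$ is marked at $w$, then the formula it stands for is true at $w$ when $C$ is negative, and false at $w$ when $C$ is positive.

- Atoms and $\bot$ are covered by the valuation and condition 3.
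- Conjunctions and disjunctions are covered by (a) and (b).
- A negative implication marked at $w$ is marked at every $v\ge w$. By (b), at each such $v$ its antecedent is false or its consequent is true.
- Weak quantifiers are covered by (c), since the domain is constant.
- For strong quantifiers and positive implications, choose any sufficiently large $t$ and apply (d) or (e).

Hence $F$ is false at $\rho$. ∎

We now describe a bottom-up search for a proof of $\vdash F$. Each formula in a sequent carries a label $(B,\vec a)$. This records the subformula occurrence $B$ from which it comes, and the parameters $\vec a$ substituted for the variables bound above $B$. Parts and bodies of labelled formulae are labelled in the evident way. Along a branch, components keep their identity and their relative order.

At a given point of a branch, call a labelled formula $C$ *marked at the component $w$* if one of the following holds:

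- $C$ is negative and has so far occurred in $w$ or in an earlier component;
- $C$ is positive and has so far occurred in $w$ or in a later component.

Marks are never lost, even when a rule consumes its principal formula.

The search runs in rounds $t=1,2,\dots$. A branch is closed as soon as it reaches an initial sequent. Eigenvariables are always chosen new to the branch. At the start of a round, let $W$ be the set of components. Let $P$ consist of a fixed parameter $a_0$ and the eigenvariables introduced so far. For each compound labelled formula $C$ that has occurred so far, let $w_C$ be the first component in which it has occurred if $C$ is negative, and the last such component if $C$ is positive.

During the round, every such $C$ that is still present in $w_C$ at the start is *treated* once, as follows.

- If $C$ is weakly quantified, apply its rule in $w_C$ with each parameter in $P$.
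- If $C$ is a negative implication, then for each $w\in W$ after $w_C$, lift a copy of $C$ into $w$ and apply $(\supset_l)$ to that copy. Finally apply $(\supset_l)$ in $w_C$.
- If $C$ is a positive implication or a positive universal formula, apply its $r2$-rule in $w_C$, and repeat this in the right premise with the moved copy. On reaching the last component, apply the $r1$-rule instead.
- Otherwise, apply the rule for $C$ once in $w_C$.

Every round is finite. On any branch, a treatment adds at most one component and at most one eigenvariable.

**Lemma 3.** *Let $C$ have occurred before round $t$. Let $W_C\subseteq W$ be the set of components at which $C$ is marked at the start of that round. On every open branch, the following hold at the end of round $t$.*

- *Clauses (a) and (b) of Def. 4 hold for $C$ at every $w\in W_C$.*
- *If $C$ is weakly quantified, its body instantiated with any $a\in P$ is marked at every $w\in W_C$.*
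- *If $C$ is strongly quantified, there is a parameter $\pi(C,t)$ such that the body instantiated with $\pi(C,t)$ is marked at every $w\in W_C$.*
- *If $C$ is a positive implication, there is a component $\omega(C,t)$, after every $w\in W_C$, at which both parts of $C$ are marked.*

*Proof.* The set $W_C$ consists of the components of $W$ from $w_C$ onwards if $C$ is negative, and of those up to $w_C$ if $C$ is positive. If $C$ is treated in round $t$, each claim can be read off Fig. 1.

Otherwise $C$ was removed from $w_C$ by an earlier inference. The branch did not pass to the right premise of an $r2$-rule at this inference, since $C$ would then have occurred after $w_C$. Three possibilities remain.

- The inference was $(\land_l)$, $(\land_r)$, $(\lor_l)$, $(\lor_r)$ or $(\exists_l)$. It placed the required formulae in $w_C$.
- The branch passed to the left premise of $(\supset_l)$. The consequent of $C$ is then marked at $w_C$ and at all later components.
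- The branch passed to the premise of an $r1$-rule or to the left premise of an $r2$-rule. The parts or the body of $C$ were then placed in a new component after $w_C$.

In each case the claim already held at the start of round $t$. ∎

**Lemma 4.** *During the first $R$ rounds, every sequent has at most $1+Rn(1+nR^d)^{d+k}$ components.*

*Proof.* Fix a branch. Each eigenvariable arises from treating a strongly quantified formula $(Q,\vec a)$ in some round $t_j$. Since $F$ is a BS sentence, $\vec a$ consists of the eigenvariables introduced for the strong quantifiers above $Q$, in rounds $t_1<\dots<t_{j-1}<t_j$. By induction on $j$, the eigenvariable is determined by $Q$ and $t_1,\dots,t_j$.

There are therefore at most $1+nR^d$ parameters and at most $n(1+nR^d)^{d+k}$ labelled formulae. Each of these adds at most one component per round. ∎

**Lemma 5.** *There is a number $R\le\exp_{2q+2}(n^{O(1)})$ such that, if some branch is open after $R$ rounds, then $F$ has a finite blueprint.*

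*Proof.* Let $R$ be the bound of Thm. 2 for $r=2q+1$, $m=5q+2$, and one colour for each set of facts over $\{1,\dots,2q\}$. By Lem. 1 there are at most $\exp_2(n^{O(1)})$ colours, so $R$ has the stated size.

Fix an open branch, and fix choices of $\pi(C,t)$ and $\omega(C,t)$ as in Lem. 3. If $C$ has not occurred before round $t$, let $\pi(C,t)$ be $a_0$ and let $\omega(C,t)$ be the first component. Names over $\{1,\dots,R\}$ *denote* objects of the branch, as follows.

- The name $*$ denotes $a_0$.
- The name $(Q;t_1,\dots,t_j)$ denotes $\pi((Q,\vec a),t_j)$, where $a_i$ is the denotation of $(Q_i;t_1,\dots,t_i)$ and $Q_1,\dots,Q_{j-1}$ are the strong quantifiers above $Q$.
- An instance denotes the labelled formula obtained by replacing its element names with their denotations.
- The name $\rho$ denotes the first component, and $(C,t)$ denotes $\omega(C',t)$, where $C'$ is the denotation of $C$.

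A name whose stamps are all below $s$ denotes a parameter or component that exists at the start of round $s$. Say that a fact with stamps below $s$ *holds at $s$* if it is true of the denotations at the start of round $s$.

Colour a set $\{s_1<\dots<s_{2q+1}\}$ by the set of all facts $\varphi$ with the following two properties:

- the set of stamps of $\varphi$ is $\{1,\dots,j\}$ for some $0\le j\le2q$;
- after each stamp $i$ is replaced by $s_i$, the fact holds at $s_{j+1}$.

Take a homogeneous set $h_1<\dots<h_{5q+2}$, and put $I=\{h_1,\dots,h_{3q}\}$.

Consider a fact with $j$ stamps from $I$, and any $s\in\{h_1,\dots,h_{3q+2}\}$ above these stamps. The stamps, the number $s$, and $2q-j$ of the last $2q$ elements $h_i$ form a subset of size $2q+1$. By homogeneity, whether the fact holds at $s$ depends only on its compression to an initial segment. In particular it does not depend on $s$. Declare the fact true if it holds at $s$. Condition 5 is then satisfied.

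Conditions 1 and 2 hold at $h_{3q+1}$ by the definition of marks. So does condition 3: atoms and $\bot$ are never removed from a component, so a violation would make the current sequent initial.

For condition 4, suppose $w:C$ is declared true. For (a)–(c), this fact holds at $h_{3q+1}$. By Lem. 3 for round $h_{3q+1}$, the required facts hold at $h_{3q+2}$, and so they are declared true. For (d) and (e), let $t\in I$ exceed the stamps of $C$ and $w$. Then $w:C$ holds at $t$. By Lem. 3 for round $t$ and our choice of denotations, the required facts hold at $h_{3q+1}$.

We have obtained a blueprint over $I$, which is order-isomorphic to $\{1,\dots,3q\}$. ∎

**Theorem 3 (Upper Bound).** *Let $F$ be a BS sentence of size $n\ge2$, weak depth $k$ and strong depth $d$. Then $F$ is valid iff it is provable in $\mathsf{LNIF}$ iff it has no finite blueprint. If $F$ is valid, then*
$$\mathrm{len}(F)\le\exp_{2d(k+1)+4}(n^{O(1)}),$$
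*where the implied constant is absolute.*

*Proof.* If $F$ is valid, it has no finite blueprint by Lem. 2. If it has no finite blueprint, then by Lem. 5 all branches close within $R$ rounds, which gives a proof. If $F$ is provable, it is valid by Thm. 1.

By Lem. 4, the sequents of the proof just found have at most $R^{O(n^2)}$ components. The bound follows, since $2q+2=2d(k+1)+4$. ∎

**Theorem 4 (Decidability).** *Validity of BS sentences is in coNEXPTIME. For any fixed bounds on the weak and strong depths, it is coNP-complete.*

*Proof.* To certify invalidity, guess a truth value for each fact over $\{1,\dots,3q\}$ and check Def. 4. The check is polynomial in the number of facts and the length of $F$, so Lem. 1 gives both upper bounds. For coNP-hardness, doubly negate the atoms of a classical propositional formula. ∎

The same procedure covers the logic with non-constant domains mentioned at the end of [11].

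**Corollary 1.** *Validity of BS sentences over linear frames with increasing domains is in coNEXPTIME.*

*Proof.* Let $F^{\mathsf X}$ be the usual relativization of $F$ to a new unary predicate $\mathsf X$, using $\forall x(\mathsf X(x)\supset\cdots)$ and $\exists x(\mathsf X(x)\land\cdots)$. Read $w\Vdash\mathsf X(a)$ as "$a$ belongs to the domain of $w$". This converts countermodels of $F$ with increasing domains into constant-domain countermodels of $\forall z(\mathsf X(z)\supset F^{\mathsf X})$, and conversely. The latter is again a BS sentence. ∎

Decidability does not extend to the dual level $\Sigma_2$, where no weak quantifier lies in the scope of a strong one. That level contains the $\exists^*\forall^*$ sentences with doubly negated atoms, whose validity is classical validity and hence undecidable [4].

## 4 Lower Bounds

Both lower bounds rest on a sentence which forces each element to carry $d$ moments of time, and forces these moments to be interleaved in every possible way. For $d\ge1$, take unary predicates $\mathsf E_1,\dots,\mathsf E_d$ and binary predicates $\mathsf A_1,\dots,\mathsf A_d$. Define
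$$U_{d+1}=\bigvee_{j=1}^d\neg\mathsf A_j(x_j,x_d),\qquad U_j=\forall x_j\big(\mathsf E_j(x_j)\lor\neg\neg U_{j+1}\big)\quad(1\le j\le d),$$
$$T_d=\neg U_1\ \land\ \bigwedge_{j=1}^d\forall u\,\neg\neg\mathsf E_j(u)\ \land\ \bigwedge_{j=1}^d\forall u\forall v\big(\neg\mathsf A_j(u,v)\lor(\mathsf E_j(u)\leftrightarrow\mathsf E_j(v))\big).$$
The sentence $T_d$ has size $O(d)$. When it occurs negatively, the quantifiers on $x_1,\dots,x_d$ are strong and all others are weak.

Let $M_d$ be the model with worlds $\mathbb N=\{0,1,\dots\}$ and domain $\mathbb N^d$. We write $a^j$ for the $j$-th coordinate of $a$. Put $w\Vdash\mathsf E_j(a)$ iff $a^j\le w$, and $w\Vdash\mathsf A_j(a,b)$ iff $a^j=b^j$. Thus $\mathsf E_i(a)\supset\mathsf E_j(b)$ fails at world $0$ iff $a^i<b^j$.

**Lemma 6.** *In $M_d$, for every $j\le d$, all elements $a_1,\dots,a_{j-1}$ and every world $w$, there is an element $b$ with*
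$$w\nVdash\mathsf E_j(b)\lor\neg\neg U_{j+1}(a_1,\dots,a_{j-1},b).$$
*Each coordinate of $b$ is $0$, or $w+1$, or a coordinate of some $a_i$. Consequently $T_d$ holds throughout $M_d$.*

*Proof.* We use downward induction on $j$. For $j=d$, put $b^d=w+1$ and $b^i=(a_i)^i$ for $i<d$. For $j<d$, the induction hypothesis shows that every instance of $U_{j+1}$ fails everywhere. So we may put $b^j=w+1$ and let the other coordinates be $0$. It follows that $\neg U_1$ holds. The other conjuncts of $T_d$ hold by the definition of $M_d$. ∎

**Lemma 7.** *Suppose $w_0\Vdash T_d$ in some model. Then there are elements $a(\vec t)$, indexed by the increasing $d$-tuples of positive integers, such that*
$$w_0\nVdash\mathsf E_i(a(\vec s))\supset\mathsf E_j(a(\vec t))\qquad\text{whenever }s_i<t_j.$$

*Proof.* For $0\le j\le d$, call a tuple $(a_1,\dots,a_j)$ *live* if $U_{j+1}(a_1,\dots,a_j)$ is forced nowhere. The empty tuple is live, since $w_0\Vdash\neg U_1$.

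Let $(a_1,\dots,a_{j-1})$ be live, where $j\le d$, and let $w$ be a world. As $U_j$ fails at $w$, there is an $a_j$ such that $\mathsf E_j(a_j)$ and $\neg\neg U_{j+1}(a_1,\dots,a_j)$ both fail at $w$. The tuple $(a_1,\dots,a_j)$ is then live.

We construct worlds $w_0=w_1\le w_2\le\cdots$ and elements $a(t_1,\dots,t_j)$ in stages. At stage $t$, consider each increasing sequence $t_1<\dots<t_j=t$ with $j\le d$. Extend the live tuple $(a(t_1),\dots,a(t_1,\dots,t_{j-1}))$ to a live tuple by an element $a(t_1,\dots,t_j)$ for which $\mathsf E_j$ fails at $w_t$. Only finitely many elements are chosen at this stage. By the second conjunct of $T_d$ and linearity, some $w_{t+1}\ge w_t$ forces the corresponding atom $\mathsf E_j$ for each of them.

Now let $\vec t$ have length $d$. Since its tuple is live, $w_0\nVdash\neg\mathsf A_j(a(t_1,\dots,t_j),a(\vec t))$ for every $j$. By the third conjunct of $T_d$, the atom $\mathsf E_j(a(\vec t))$ is therefore false at $w_{t_j}$ and true at $w_{t_j+1}$. If $s_i<t_j$, the world $w_{t_j}$ refutes the displayed implication. ∎

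In classical logic, a bound on the weak depth places validity of BS sentences in coNP. In $\mathsf{IF}$, Lem. 7 lets a single pair of elements encode $d$ bits, and the complexity stays exponential.

**Theorem 5.** *Validity of BS sentences is coNEXPTIME-complete, even for weak depth at most $3$.*

*Proof.* Membership is Thm. 4. For hardness we use succinct 3-colourability, which is NEXPTIME-complete [14]. Its input is a Boolean circuit with $2d$ inputs, describing the edge relation of a graph on $\{0,1\}^d$. The question is whether this graph is 3-colourable.

Take binary predicates $\mathsf B_1,\dots,\mathsf B_d$ and $\mathsf K_1,\mathsf K_2,\mathsf K_3$, and a ternary predicate $\mathsf G_g$ for each gate $g$. Let $\psi(u,v,v')$ be a Boolean combination of doubly negated atoms which says three things:

- the atoms $\mathsf G_g(u,v,v')$ give the values of the gates on the input formed by the bits $\mathsf B_j(u,v)$ and $\mathsf B_j(u,v')$;
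- some $\mathsf K_i(u,v)$ holds;
- if the output gate is true, then no $\mathsf K_i$ holds of both $(u,v)$ and $(u,v')$.

Let $H$ be the conjunction of $T_d$, of $\forall u\forall v\forall v'\psi$, and of the following sentences for $j\le d$:
$$\forall u\forall v\big((\mathsf E_j(u)\supset\mathsf E_j(v))\lor\mathsf B_j(u,v)\big),\qquad\forall u\forall v\big((\mathsf E_j(v)\supset\mathsf E_j(u))\lor\neg\mathsf B_j(u,v)\big).$$
Then $\neg H$ is a BS sentence of weak depth $3$, computable in polynomial time.

Suppose the graph has a 3-colouring. Expand $M_d$ by predicates that do not depend on the world. Let $\mathsf B_j(a,b)$ hold iff $a^j<b^j$. Let the $\mathsf K_i(a,b)$ give the colour of the resulting bit string, and let the $\mathsf G_g$ give the gate values. Then $H$ holds, so $\neg H$ is invalid.

Conversely, suppose $w_0\Vdash H$, and apply Lem. 7. Put $a=a(3,6,\dots,3d)$. For $\sigma\in\{0,1\}^d$, put $b_\sigma=a(\vec t)$, where $t_j=3j+1$ if $\sigma_j=1$ and $t_j=3j-1$ otherwise. Then $w_0$ forces $\mathsf B_j(a,b_\sigma)$ if $\sigma_j=1$, and it forces $\neg\mathsf B_j(a,b_\sigma)$ otherwise. Colour $\sigma$ by some $i$ with $w_0\Vdash\neg\neg\mathsf K_i(a,b_\sigma)$. By $\psi$, this is a 3-colouring.

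Thus $\neg H$ is valid iff the graph is not 3-colourable. ∎

We turn to the length of sequents. For $x,y\in\mathbb N^r$, write $x\lessdot y$ if
$$x_{i+1}<y_i\quad(1\le i<r)\qquad\text{and}\qquad y_i<x_{i+2}\quad(1\le i\le r-2).$$
The next lemma is a version, with explicit dependence on $r$, of the upper bound of [1] for the chromatic number of type-graphs. It is proved in App. A.

**Lemma 8.** *Let $r\ge5$ and $N=\exp_{\lfloor(r-5)/3\rfloor}(1)$. The pairs $x\lessdot y$ in $\{0,\dots,N\}^r$ have a colouring $\gamma$ with at most $2r^3$ colours such that $\gamma(x,y)\ne\gamma(y,z)$ whenever $x\lessdot y\lessdot z$.*

Fix $k,d\ge1$ with $r=kd\ge5$. We view a sequence in $\mathbb N^r$ as $k$ consecutive blocks of length $d$. Position $i$ of block $l+e$ lies $ed+i-j$ places after position $j$ of block $l$. Accordingly, for $e\in\{0,1,2\}$ let
$$J_e=\{(\mathsf E_i(u),\mathsf E_j(v)):ed+i-j=1\}\ \cup\ \{(\mathsf E_j(v),\mathsf E_i(u)):ed+i-j=2\},$$
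where $1\le i,j\le d$. Read a pair in $J_e$ as saying that the coordinate named by its first atom is smaller than the coordinate named by its second. Let $u$ be block $l+e$ of $x$ and let $v$ be block $l$ of $y$. As $e$ and $l$ vary, we obtain exactly the inequalities that define $x\lessdot y$.

Take binary predicates $\mathsf P_0,\mathsf P_1,\mathsf P_2$, and $2k$-ary predicates $\mathsf C_1,\dots,\mathsf C_\beta$, where $\beta=\lceil\log_2(2r^3)\rceil$. With $\vec u,\vec v,\vec z$ of length $k$, define
$$S_e=\forall u\forall v\Big(\mathsf P_e(u,v)\lor\bigvee_{(A,A')\in J_e}(A\supset A')\Big),\qquad\mathit{Link}(\vec u,\vec v)=\bigwedge_{e=0}^{2}\ \bigwedge_{l=1}^{k-e}\mathsf P_e(u_{l+e},v_l),$$
$$\mathit{Col}=\forall\vec u\,\forall\vec v\,\forall\vec z\ \neg\Big(\mathit{Link}(\vec u,\vec v)\land\mathit{Link}(\vec v,\vec z)\land\bigwedge_{i=1}^{\beta}\big(\mathsf C_i(\vec u,\vec v)\leftrightarrow\mathsf C_i(\vec v,\vec z)\big)\Big),$$
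$$H_{k,d}=T_d\land S_0\land S_1\land S_2\land\mathit{Col},\qquad F_{k,d}=\neg H_{k,d}.$$
Each $J_e$ has at most $2d$ members. Hence $F_{k,d}$ is a BS sentence of size $O(k+d)$, weak depth $3k$ and strong depth $d$.

**Lemma 9.** *The sentence $F_{k,d}$ is valid.*

*Proof.* Suppose $w_0\Vdash H_{k,d}$, and apply Lem. 7. For an increasing $r$-tuple $x$ of positive integers, let $\vec a(x)$ be the $k$-tuple of elements attached to its blocks. If $x\lessdot y$, then all implications in the relevant instances of the $S_e$ fail at $w_0$. Hence $w_0\Vdash\mathit{Link}(\vec a(x),\vec a(y))$.

Every set of $2r$ positive integers splits uniquely into two increasing tuples $x\lessdot y$. Colour the set by the collection of those $i$ for which $\mathsf C_i(\vec a(x),\vec a(y))$ is forced somewhere. By Ramsey's theorem there is an infinite homogeneous set $h_1<h_2<\cdots$. For $1\le i\le r$, put
$$x_i=h_{2i},\qquad y_i=h_{2i+3},\qquad z_i=h_{2i+6}.$$
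Then $x\lessdot y\lessdot z$, and the two pairs have the same colour. So at a sufficiently late world, all equivalences in the corresponding instance of $\mathit{Col}$ hold. Both $\mathit{Link}$ formulae hold there too, which contradicts $\mathit{Col}$. ∎

**Lemma 10.** *Every $\mathsf{LNIF}$ proof of $\vdash F_{k,d}$ contains a sequent with more than $N=\exp_{\lfloor(kd-5)/3\rfloor}(1)$ components.*

*Proof.* Put $D_m=\{0,\dots,m\}^d$. We expand $M_d$ by predicates that do not depend on the world. Let $\mathsf P_e(a,b)$ hold iff all implications in the corresponding instance of $S_e$ fail at world $0$. Then each $S_e$ holds. Identifying $k$-tuples of elements with sequences in $\mathbb N^r$, we see that $\mathit{Link}(x,y)$ holds iff $x\lessdot y$.

For $x\lessdot y$ with entries at most $N$, let the atoms $\mathsf C_i(x,y)$ spell out in binary the colour $\gamma(x,y)$ of Lem. 8. Let all other atoms $\mathsf C_i$ be false. The matrix of $\mathit{Col}$ then holds for all elements of $D_N$.

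Define $\Vdash^*$ like forcing in this model, except that the weak quantifiers of $F_{k,d}$ range only over $D_N$. This relation is persistent, and it agrees with $\Vdash$ on quantifier-free formulae and on the $U_j$. By Lem. 6 and the preceding paragraph, $H_{k,d}$ is $\Vdash^*$-true at every world.

Call a sequent $\Gamma_1\vdash\Delta_1\;/\!/\cdots/\!/\;\Gamma_m\vdash\Delta_m$ *good* if there are worlds $w_1\le\dots\le w_m\le m$ and an assignment of elements of $D_m$ to the parameters such that, for each $i$, all of $\Gamma_i$ is $\Vdash^*$-true and all of $\Delta_i$ is $\Vdash^*$-false at $w_i$. The end sequent is good, and no initial sequent is good. It therefore suffices to show the following: if an inference in the proof has a good conclusion with $m\le N$ components, then it has a good premise. Let the principal formula lie in component $i$.

**$(lift)$, $(\supset_l)$, and the rules for $\land$ and $\lor$.** The same worlds and assignment make some premise good.

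**$(\forall_l)$.** The quantifier is weak, and the parameter is assigned an element of $D_m\subseteq D_N$. So the premise is good.

**$(\forall_{r1})$ and $(\forall_{r2})$.** The principal formula is an instance of some $U_j$. By Lem. 6, its body fails at $w_i$ for some $b\in D_{m+1}$. Assign $b$ to the eigenvariable and $w_i$ to the new component. The premise containing the new component has $m+1$ components, and it is good.

**$(\supset_{r1})$ and $(\supset_{r2})$.** The principal formula $A\supset B$ is false at $w_i$. So $A$ is true and $B$ is false at some $v\ge w_i$.

We claim that $v\le m$ can be arranged. If $A\supset B$ is quantifier-free, this is because atoms with arguments in $D_m$ do not change their truth value from world $m$ onwards. Otherwise $A\supset B$ is $F_{k,d}$ or an instance of some $\neg\neg U_j$. In both cases the truth values of $A$ and $B$ do not depend on the world.

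For $(\supset_{r1})$, assign $v$ to the new component. For $(\supset_{r2})$, do the same in the left premise if $v\le w_{i+1}$. If $v>w_{i+1}$, then $A\supset B$ is false at $w_{i+1}$, and the right premise is good.

The rules for $\exists$ do not occur. A proof with at most $N$ components in every sequent would thus have an infinite branch of good sequents, which is impossible. ∎

**Theorem 6 (Lower Bound).** *For all $k,d\ge1$ with $kd\ge5$, there is a valid BS sentence $F_{k,d}$ of size $O(k+d)$, weak depth $3k$ and strong depth $d$ such that*
$$\mathrm{len}(F_{k,d})>\exp_{\lfloor(kd-5)/3\rfloor}(1).$$

*Proof.* The sentence is valid by Lem. 9 and provable by Thm. 3. The bound is Lem. 10. ∎

**Corollary 2.** *The maximum of $\mathrm{len}(F)$ over valid BS sentences with at most $n$ subformula occurrences is $\exp_{\Theta(n^2)}(1)$.*

*Proof.* The upper bound is Thm. 3, with $k,d\le n$. For the lower bound, apply Thm. 6 with $k=d=\lfloor\varepsilon n\rfloor$ for a sufficiently small constant $\varepsilon>0$. ∎

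Each inference adds at most one component, so Thm. 6 also bounds the height of proofs from below. Taking $k=1$ shows that length and height are non-elementary already for weak depth three and predicates of arity at most two.

## 5 Conclusion

For BS sentences, the length that the sequents of $\mathsf{LNIF}$ must reach is governed by a Ramsey number. In the worst case it is a tower whose height is proportional to the product of the weak and strong depths, provided the weak depth is at least three. The same argument makes the class decidable. The two results pull in different directions for automated reasoning: every procedure that constructs $\mathsf{LNIF}$ proofs takes non-elementary time on this class, while a search for blueprints decides it in coNEXPTIME.

Two quantitative questions remain. For weak depth $k$ and strong depth $d$, our bounds place the height of the tower between about $kd/9$ and $2kd$, and the exact constant is open. We have also not determined the worst-case length, or the exact complexity, for weak depth at most two and unbounded strong depth.

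## A Proofs

**Lemma 8.** *Let $r\ge5$ and $N=\exp_{\lfloor(r-5)/3\rfloor}(1)$. The pairs $x\lessdot y$ in $\{0,\dots,N\}^r$ have a colouring $\gamma$ with at most $2r^3$ colours such that $\gamma(x,y)\ne\gamma(y,z)$ whenever $x\lessdot y\lessdot z$.*

*Proof.* The recursion below follows the idea of [1]. The final reduction in the number of colours is the device of Cole and Vishkin [6].

Put $N_0=2$ and $N_{h+1}=2^{N_h}-1$. By induction, $N_h>\exp_h(1)$. Let $V_h$ be the set of non-constant, non-decreasing sequences of length $m=3h+3$ with entries in $\{0,\dots,N_h\}$. For $x,y\in V_h$, write $x\to y$ if
$$x_{i+1}\le y_i\quad(1\le i<m)\qquad\text{and}\qquad y_i\le x_{i+2}\quad(1\le i\le m-2).$$

*Claim.* The set $V_h$ has a colouring $\chi_h$ with at most $m^{m(h+1)}$ colours such that $x\to y$ implies $\chi_h(x)\ne\chi_h(y)$.

*Base case.* For $h=0$, colour each of the at most $27$ sequences by itself. This works because $x\to x$ would make $x$ constant.

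*Inductive step.* Let $h\ge1$, so that $m\ge6$. For $a,b\le N_h$, let $\delta(a,b)$ be the position of the most significant binary digit in which $a$ and $b$ differ, counting from $1$ at the least significant digit. Put $\delta(a,a)=0$. Then $\delta(a,b)\le N_{h-1}$. For $a\le b\le c$ we have
$$\delta(a,c)=\max(\delta(a,b),\delta(b,c)),$$
and the two terms on the right are different unless both are $0$. In particular, $\delta$ does not decrease when an interval is enlarged.

Write $\delta_i(x)=\delta(x_i,x_{i+1})$. The maximum of the $\delta_i(x)$ is positive, and it is attained at a unique position $p$. Indeed, two such positions $i<j$ would give $\delta(x_i,x_j)=\delta(x_j,x_{j+1})>0$.

If $p\ge m-2$, put
$$\varphi(x)=\big(\delta(x_1,x_4),\delta(x_1,x_5),\dots,\delta(x_1,x_m)\big).$$
This sequence is non-constant because $p\ge4$, so it lies in $V_{h-1}$.

Define the reflection $x^*$ by $x^*_i=N_h-x_{m+1-i}$. Subtraction from $N_h$ complements all digits, so $\delta_i(x^*)=\delta_{m-i}(x)$. Moreover, $x\to y$ iff $y^*\to x^*$.

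The colour $\chi_h(x)$ is a pair. Its first entry is the pattern of equalities and inequalities among $\delta_1(x),\dots,\delta_{m-1}(x)$, for which there are at most $m^m$ possibilities. Its second entry is $\chi_{h-1}(\varphi(x))$ if $p\ge m-2$, it is $\chi_{h-1}(\varphi(x^*))$ if $p\le2$, and it is a fixed colour otherwise. The number of colours is as claimed.

Suppose that $x\to y$ and that $x$ and $y$ have the same pattern, and hence the same $p$. For $3\le j<m$ we have $y_{j-2}\le x_j\le x_{j+1}\le y_j$, and therefore
$$\delta_j(x)\le\delta(y_{j-2},y_j).\tag{1}$$

**Case $3\le p\le m-3$.** Since $x_{p+1}\le y_p\le y_{p+1}\le x_{p+3}$, the uniqueness of $p$ and (1) give
$$\delta_p(y)\le\delta(x_{p+1},x_{p+3})<\delta_p(x)\le\delta(y_{p-2},y_p)<\delta_p(y).$$
So this case does not arise.

**Case $p\ge m-2$.** Call a position $j$ a *record* if $\delta_j>\delta_i$ for all $i<j$. The sequences $x$ and $y$ have the same records. Let $j$ be the least record with $j\ge3$, which exists because $p$ is one. By (1),
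$$\delta(y_{j-2},y_j)\ge\delta_j(x)>\delta(x_1,x_j)\ge\delta(y_1,y_{j-2}).$$
Hence $j-2$ or $j-1$ is a record of $y$. By the minimality of $j$, we get $j\le4$. For every $i\ge4$ it follows that
$$\delta(y_1,y_i)\ge\delta(y_{j-2},y_j)>\delta(x_1,x_j)\ge\delta(x_1,y_1),$$
and so $\delta(y_1,y_i)=\delta(x_1,y_i)$.

Thus $\varphi(x)$ and $\varphi(y)$ are the images of $(x_4,\dots,x_m)$ and $(y_4,\dots,y_m)$ under the same map $a\mapsto\delta(x_1,a)$. This map is non-decreasing for $a\ge x_1$, so $\varphi(x)\to\varphi(y)$. By the induction hypothesis, the second entries of the two colours differ.

**Case $p\le2$.** Apply the previous case to $y^*\to x^*$. This completes the proof of the claim.

Now let $h=\lfloor(r-5)/3\rfloor$. The colouring $\chi_h$ has at most $2^{r^3}$ colours, which we write as bit strings of length $r^3$. For $x\in\{0,\dots,N\}^r$, put $x'=(x_2,\dots,x_{3h+4})$. If $x\lessdot y$, then
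$$x_2<y_1<x_3<y_2<\dots<x_r<y_{r-1}.$$
Since $3h+4\le r-1$, the sequences $x'$ and $y'$ lie in $V_h$, and $x'\to y'$.

Let $\gamma(x,y)$ consist of the first position at which $\chi_h(x')$ and $\chi_h(y')$ differ, together with the bit of $\chi_h(x')$ at that position. There are at most $2r^3$ such values. Suppose $x\lessdot y\lessdot z$, and suppose $\gamma(x,y)$ and $\gamma(y,z)$ name the same position. Their bits are then the bits of $\chi_h(x')$ and $\chi_h(y')$ at that position, and these differ. ∎
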